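\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\w}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Var}{\mathrm{Var}}

\title{A second-moment proof of the risk bounds for projection estimators of the diffusion coefficient on non-compact supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ella-Mintsa's risk bounds for non-adaptive and adaptive projection estimators of the squared diffusion coefficient of an ergodic diffusion. The original argument uses inverse Gram matrices, coupling, matrix concentration and Talagrand's inequality. We observe that the polynomial tails of the invariant density make the approximation error of every admissible model larger than a Cauchy--Schwarz bound on the stochastic error. Second moments therefore suffice. They give any leading constant above $1$, in place of $3$ and $9$, and allow any non-negative penalty. On the half-line, the bounds in the invariant norm use the same mixing property as the original proof, and we show that this hypothesis cannot be omitted.
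\end{abstract}

\section{Introduction}

Let $I=(l,+\infty)$ with $l\in\{-\infty,0\}$, and let $X$ be a stationary $I$-valued solution of
\begin{equation*}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge0,
\end{equation*}
driven by a Brownian motion $W$ independent of $X_0$. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, where $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$. Ella-Mintsa \cite{EM} estimates $\sigma^2$ on the whole of $I$ by least squares over balls in the span of the first $m$ Hermite or Laguerre functions. The main theorems there are oracle inequalities for a fixed $m$ (Theorem~4.1) and for a data-driven $m$ (Theorem~5.1). This paper derives both, together with their variants, from one elementary argument.

\subsection{Motivation and related works}

Penalized least squares estimation of $\sigma^2$ on a compact set was studied by Comte, Genon-Catalot and Rozenholc \cite{CGR}; see Gloter and Yoshida \cite{GY} for a recent multidimensional treatment. A central step in such work is to compare the empirical norm with the invariant norm. On an unbounded domain, Comte and Genon-Catalot \cite{CG} do this for drift estimation under a condition on the inverse Gram matrix. The proof in \cite{EM}, the only one known to us for these theorems, follows that route. It bounds the inverse Gram matrix by means of the estimates of Askey and Wainger \cite{AW}. It then obtains norm equivalence from mixing rates and a matrix deviation inequality, and treats model selection by truncation, Berbee's coupling and Talagrand's inequality.

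Constrained least squares also admits a much cruder analysis, the so-called slow-rate argument, in which each stochastic term is bounded uniformly over the constraint set (see, \textit{e.g.}, \cite{GR} and \cite[Chapter~2]{RH}). For diffusions, $\ell^2$-constrained estimators are studied in \cite{DDM}, and slow rates for $\sigma^2$ on $\R$ appear in \cite{EM24}. The remainder produced by this argument is far larger than the variance terms of \cite{EM}. What we add is the observation that it is nevertheless absorbed by the bias term.

\subsection{Main results}

Let $N$ be the largest admissible dimension and let $B_m$ be the approximation error of the $m$-th model. Put $\delta_n=N^2\log(n)/\sqrt T$.
\begin{enumerate}
\item The Cauchy--Schwarz inequality bounds the stochastic error by $C\delta_n$, for all models at once.
\item No function in the models can follow $\sigma^2$ far from the origin. This forces $\delta_n=o(\min_{m\le N}B_m)$ (Proposition~\ref{prop:bias}).
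\item These two facts give Theorems~\ref{thm:fixed} and~\ref{thm:adapt}. They contain Theorems~4.1, 4.3, 5.1, 5.2 and Corollary~4.2 of \cite{EM}, for both bases and both ergodicity regimes, with smaller constants.
\end{enumerate}

One hypothesis needs a comment. On the half-line, \cite{EM} states exponential $\beta$-mixing as a consequence of its assumptions and then uses it. It is not a consequence, and without it the bounds in the invariant norm can fail for every estimator (Proposition~\ref{prop:counter}). We therefore list it as a hypothesis in that one case. On $\R$, and for the empirical norm on either interval, we assume no mixing property.

\subsection{Outline of the paper}

Section~\ref{sec:frame} gives the setting. Section~\ref{sec:est} defines the estimators and states three estimates. The risk bounds are stated in Sections~\ref{sec:fixed} and~\ref{sec:adapt} and proved in Section~\ref{sec:proofs}, without using any result of \cite{EM}. The appendix contains complements on which the theorems do not depend.

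\section{General framework and assumptions}\label{sec:frame}

\subsection{Notation and definitions}

We write $\pi$ for the law of $X_0$ and for its density, and set
\[
\pi(h)=\int_Ih\,\pi\,dx,\qquad \pi_n(h)=\frac1n\sum_{k=0}^{n-1}h(X_{k\Delta}),\qquad
\|h\|_\pi^2=\pi(h^2),\qquad \|h\|_n^2=\pi_n(h^2).
\]
The norm of $\mathbb L^2(I,dx)$ is $\|\cdot\|$, and $\|Y\|_p=(\E|Y|^p)^{1/p}$ for a random variable $Y$. The filtration $(\mathcal F_t)$ is generated by $X_0$ and $W$. Constants $c,C>0$ may change between occurrences but never depend on $n$ or $m$. As in \cite{EM}, $n$ is large; in particular $\Delta\le1\le\log n$.

\subsection{Assumptions}

The first assumption collects Assumptions~2.2--2.4 and~2.6 of \cite{EM}.

\begin{assumption}\label{ass:base}\leavevmode
\begin{itemize}
\item[(a)] The functions $b$ and $\sigma$ have increasing moduli of continuity $\kappa$ and $\rho$, with $\kappa$ concave and $\int_{0^+}du/\kappa(u)=\int_{0^+}du/\rho^2(u)=\infty$. Moreover $\rho(u)=O(u^\alpha)$ at $0$ and $\rho(u)=O(u^D)$ at infinity, where $\alpha\in[1/2,1]$ and $D\ge1$.
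\item[(b)] $\sigma$ has no zero in $I$, and $xb(x)/\sigma^2(x)\to-d<0$ as $|x|\to\infty$. If $l=0$, then $x^{\mathfrak c}\exp(-2\int_1^xb/\sigma^2)\to\infty$ as $x\downarrow0$, for some $\mathfrak c\ge1$.
\item[(c)] $X$ is stationary with density $\pi=w/\sigma^2$, where $w(x)$ is a constant multiple of $\exp(2\int_1^xb/\sigma^2)$.
\end{itemize}
\end{assumption}

The next one covers the exponential and polynomial regimes (Assumptions~2.5 and~2.7 of \cite{EM}), with the sampling steps and exponents $s_0$ prescribed there.

\begin{assumption}\label{ass:regime}
One of the following holds.
\begin{itemize}
\item[(E)] For some $r>0$, $xb(x)\le-rx^2$ for large $|x|$. In this case $n\Delta^2=\varepsilon_0\log^4n$ for a fixed $\varepsilon_0>0$, and $s_0=D+d+2$.
\item[(P)] $0<\sigma_-^2\le\sigma^2\le\sigma_+^2<\infty$, and $xb(x)\le-8\sigma_+^2$ for large $|x|$. In this case $n\Delta^2=1$ and $s_0=2d+3$.
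\end{itemize}
\end{assumption}

Assumptions~\ref{ass:base} and~\ref{ass:regime} are in force throughout. The next two are used only where stated. The first is weaker than the additional hypotheses of Theorems~4.1 and~5.1 of \cite{EM}. The second is Equation~(5) of \cite{EM}, and it is void when $I=\R$.

\begin{assumption}\label{ass:smooth}
$d>8D$, and $\sigma$ is of class $\mathcal C^1$ with $|\sigma'(x)|\le C(1+|x|^D)$.
\end{assumption}

\begin{assumption}\label{ass:mix}
If $l=0$, there is $\gamma>0$ such that
\[
\beta_X(t):=\int_I\|\mathbb P(X_t\in\cdot\mid X_0=x)-\pi\|_{TV}\,\pi(x)\,dx\le Ce^{-\gamma t}.
\]
\end{assumption}

We record some direct consequences. Cutting $[x,y]$ into steps of length at most one gives
\begin{equation}\label{eq:growth}
|b(x)|+|\sigma(x)|\le C(1+|x|),\qquad |\sigma(x)-\sigma(y)|\le C\big(|x-y|^\alpha+|x-y|\big).
\end{equation}
In case (P) we have $d\ge8$. We also have $I=\R$, since otherwise $b/\sigma^2$ would be bounded near $0$, contrary to (b). As $|x|\to\infty$, (b) gives $w'/w\sim-2d/x$ and $\sigma^2(x)\sim|xb(x)|/d$. Hence
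\begin{equation}\label{eq:tails}
w(x)=|x|^{-2d+o(1)},\qquad \sigma^2(x)\asymp x^2\ \text{ in case (E)},\qquad \sigma^2(x)\asymp1\ \text{ in case (P)}.
\end{equation}
In particular $\E|X_0|^p<\infty$ for $0<p<2d-1$, and $\inf\sigma^2>0$ when $I=\R$.

\subsection{Approximation spaces}

The orthonormal basis $(\phi_j)_{j\ge0}$ of $\mathbb L^2(I,dx)$ consists of the Hermite functions if $I=\R$, and of the Laguerre functions $\sqrt2L_j(2x)e^{-x}$ if $I=(0,\infty)$. We use two classical facts \cite[\S\S22.7 and 22.14]{AS}. In both cases $|\phi_j|\le\sqrt2$, and in the Hermite case $x\phi_j=\sqrt{(j+1)/2}\,\phi_{j+1}+\sqrt{j/2}\,\phi_{j-1}$. With $\cS_m=\mathrm{Span}(\phi_0,\dots,\phi_{m-1})$, the recurrence gives
\begin{equation}\label{eq:rec}
xf\in\cS_{m+1}\quad\text{and}\quad\|xf\|^2\le2m\|f\|^2\qquad(I=\R,\ f\in\cS_m).
\end{equation}
The models of \cite{EM} are the nested balls
\[
\cS_{m,L}=\{f\in\cS_m:\|f\|^2\le mL\},\qquad m\in\cM_n=\{1,\dots,N\},
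\]
where $L=\log n$ and $N=\lceil T^{2/(2s_0+1)}\rceil$. We set
\[
B_m=\inf_{f\in\cS_{m,L}}\|f-\sigma^2\|_\pi^2,\qquad \delta_n=\frac{N^2L}{\sqrt T}.
\]
If $\|\sigma^2\|_\pi=\infty$, then $B_m=\infty$ and the risk bounds are trivial. We therefore suppose $\|\sigma^2\|_\pi<\infty$. By \eqref{eq:tails}, in both regimes,
\begin{equation}\label{eq:four}
\E X_0^4<\infty\qquad\text{and}\qquad d\ge3/2.
\end{equation}

\section{Projection estimators of the diffusion coefficient}\label{sec:est}

\subsection{The estimators and the regression model}

Let $\w\sigma_m^2$ be a measurable minimizer over $\cS_{m,L}$ of
\[
\gamma_n(f)=\frac1n\sum_{k=0}^{n-1}\big(U_k-f(X_{k\Delta})\big)^2,\qquad U_k=\frac{(X_{(k+1)\Delta}-X_{k\Delta})^2}{\Delta}.
\]
We use the usual first-order expansion of $U_k$, as in \cite[Section~4]{EM}.

\begin{lemma}\label{lm:reg}
We have $U_k=\sigma^2(X_{k\Delta})+\xi_k+R_k$, where $\xi_k$ is $\mathcal F_{(k+1)\Delta}$-measurable and
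\[
\E[\xi_k\mid\mathcal F_{k\Delta}]=0,\qquad \E\xi_k^2\le C,\qquad \E R_k^2\le C\Delta^\alpha.
\]
Under Assumption~\ref{ass:smooth}, this holds with $\alpha$ replaced by $1$.
\end{lemma}

\subsection{Two key estimates}

The dependence between the design points enters only through a variance.

\begin{lemma}\label{lm:var}
Under Assumption~\ref{ass:mix}, there is a constant $C$ such that $\Var(\pi_n(h))\le C/T$ for every continuous $h$ with $|h|\le2(1+\sigma^2)$.
\end{lemma}

The following deterministic bound takes the place of all concentration inequalities.

\begin{prop}\label{prop:bias}
As $n\to\infty$, $\delta_n=o(B_N)$. Consequently $\delta_n/B_m\to0$ uniformly in $m\in\cM_n$.
\end{prop}

\section{Risk bounds of non-adaptive estimators}\label{sec:fixed}

\begin{theo}\label{thm:fixed}
Under Assumptions~\ref{ass:base} and~\ref{ass:regime}, for each $\eta>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $m\in\cM_n$,
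\[
\E\|\w\sigma_m^2-\sigma^2\|_n^2\le(1+\eta)B_m+C\Delta^\alpha.
\]
Under Assumption~\ref{ass:mix}, the same bound holds for $\E\|\w\sigma_m^2-\sigma^2\|_\pi^2$. In both bounds, the term $C\Delta^\alpha$ can be deleted under Assumption~\ref{ass:smooth}.
\end{theo}

Put $k_0=D+d+3/2$ and $d_0=d+3/2$. The right-hand side in Theorem~4.1 of \cite{EM} is $3B_m+Cm^{k_0}/n$ in case (E) and $3B_m+Cm^{d_0}/n$ in case (P), plus non-negative remainders. Corollary~4.2 there is the same bound for $\|\cdot\|_\pi$, with $9B_m$. Theorem~4.3 there drops the smoothness of $\sigma$ at the cost of $C\Delta^\alpha$. All three follow by taking $\eta=1$.

Since $\|\w\sigma_m^2-\sigma^2\|_\pi^2\ge B_m$, the theorem also identifies the risk. Under Assumptions~\ref{ass:smooth} and~\ref{ass:mix}, we have $\E\|\w\sigma_m^2-\sigma^2\|_\pi^2=(1+o(1))B_m$ uniformly in $m\in\cM_n$.

Explicit rates are deduced in \cite{EM} under a Sobolev condition, which requires $\inf_{f\in\cS_m}\|f-\sigma^2\|_\pi^2=O(m^{-2s})$ with $s\ge s_0$. These rates may seem to conflict with Proposition~\ref{prop:bias}. They do not: since $s_0>d$, the next result shows that the condition is never met, so the rate statements hold vacuously.

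\begin{prop}\label{prop:sobolev}
For all large $m$, $\inf_{f\in\cS_m}\|f-\sigma^2\|_\pi^2\ge m^{-2d}$.
\end{prop}

Finally, Assumption~\ref{ass:mix} cannot be deleted from the bounds in $\|\cdot\|_\pi$, either here or in the weaker form of \cite{EM}.

\begin{prop}\label{prop:counter}
There are two models $(b,\sigma_1)$ and $(b,\sigma_2)$ on $(0,\infty)$, in case (E), with the following properties. They satisfy Assumptions~\ref{ass:base}--\ref{ass:smooth}, the derivatives $\sigma_i'$ and $\sigma_i''$ are bounded, and $B_N+N^{k_0}/n=O(n^{-1/200})$ for both. Yet every estimator $\widetilde f$ satisfies
\[
\max_{i=1,2}\E_i\|\widetilde f-\sigma_i^2\|_{\pi_i}^2\ge c\,n^{-1/500},
\]
where $\E_i$ and $\pi_i$ refer to the $i$-th model.
\end{prop}

\section{Adaptive estimation -- Model selection}\label{sec:adapt}

Given any function $\pen:\cM_n\to[0,\infty)$, let $\w m$ minimize $\gamma_n(\w\sigma_m^2)+\pen(m)$ over $\cM_n$.

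\begin{theo}\label{thm:adapt}
Under Assumptions~\ref{ass:base} and~\ref{ass:regime}, for each $\eta>0$ there are $C$ and $n_0$, independent of the penalty, such that for all $n\ge n_0$,
\[
\E\|\w\sigma_{\w m}^2-\sigma^2\|_n^2\le(1+\eta)\min_{m\in\cM_n}\{B_m+\pen(m)\}+C\Delta^\alpha.
\]
Under Assumption~\ref{ass:mix}, the same bound holds for $\E\|\w\sigma_{\w m}^2-\sigma^2\|_\pi^2$. In both bounds, the term $C\Delta^\alpha$ can be deleted under Assumption~\ref{ass:smooth}.
\end{theo}

Take $\pen(m)=\tau_1m^{k_0}/n$ in case (E) and $\pen(m)=\tau_2m^{d_0}/n$ in case (P). This gives Theorem~5.1 of \cite{EM} for all $\tau_1,\tau_2\ge0$, with $1+\eta$ in place of $9$ and without the remainders $C\log^4(n)/n$ and $C/n$. It also gives Theorem~5.2 there, whose remainders $C\log^{2\alpha}(n)n^{-\alpha/2}$ and $Cn^{-\alpha/2}$ are $C\Delta^\alpha$ in the two regimes.

\section{Proofs}\label{sec:proofs}

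\subsection{Proof of Lemma~\ref{lm:reg}}

\begin{proof}
By stationarity we may take $k=0$. For $t\le1$ and $p\ge2$, the Minkowski and Burkholder--Davis--Gundy inequalities give $\|X_t-X_0\|_p\le C_p(1+\|X_0\|_p)\sqrt t$. By \eqref{eq:growth} and \eqref{eq:four},
\[
\|\sigma(X_t)-\sigma(X_0)\|_4\le Ct^{\alpha/2}.
\]
Under Assumption~\ref{ass:smooth} we have $8D<2d-1$, and the left-hand side is at most
\[
C\|(1+|X_0|+|X_t|)^D\|_8\,\|X_t-X_0\|_8\le C\sqrt t,
\]
so $\alpha$ may be replaced by $1$. Now write $(X_\Delta-X_0)/\sqrt\Delta=Z+e$, where
\[
Z=\frac{\sigma(X_0)W_\Delta}{\sqrt\Delta},\qquad
e=\frac1{\sqrt\Delta}\Big(\int_0^\Delta b(X_t)\,dt+\int_0^\Delta\big(\sigma(X_t)-\sigma(X_0)\big)\,dW_t\Big).
\]
Then $\|Z\|_4\le C$, and the same two inequalities give $\|e\|_4\le C\Delta^{\alpha/2}$. Take $\xi_0=Z^2-\sigma^2(X_0)$ and $R_0=2Ze+e^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:var}}

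Both devices below are classical. See \cite{CCG} for the Poisson equation and \cite[Section~2]{CGZ} for the log-convexity argument.

\begin{proof}
The transition operators $P_t$ of a one-dimensional diffusion are symmetric with respect to its speed measure \cite[\S4.11]{IM}. They are therefore self-adjoint contractions of $\mathbb L^2(\pi)$. With $\bar h=h-\pi(h)$, the covariance
\[
v(t)=\E[\bar h(X_0)\bar h(X_t)]=\|P_{t/2}\bar h\|_\pi^2
\]
is thus non-negative and non-increasing, and $v(0)\le C$. Hence
\[
\Var(\pi_n(h))\le\frac1n\Big(v(0)+2\sum_{k\ge1}v(k\Delta)\Big)\le\frac Cn+\frac2T\int_0^\infty v(t)\,dt.
\]
It remains to bound the integral uniformly in $h$.

\emph{Case $I=\R$.} Since $\inf\sigma^2>0$, we have $|\bar h|\pi\le Cw$. Define $u\in\mathcal C^2(\R)$ by $u(0)=0$ and
\[
w(x)u'(x)=2\int_{-\infty}^x\bar h\pi=-2\int_x^\infty\bar h\pi.
\]
Then $bu'+\frac12\sigma^2u''=\frac12(wu')'/\pi=\bar h$. As $d\ge3/2$, we have $(xw)'=(1+2xb/\sigma^2)w\le-w$ for large $|x|$. So $\int_x^\infty w\le xw(x)$ for large $x$, and likewise at $-\infty$. It follows that $|u'|\le C(1+|x|)$ and $|u|+|\sigma u'|\le C(1+x^2)$. It\^o's formula and \eqref{eq:four} give
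\[
2\int_0^t(t-s)v(s)\,ds=\Big\|\int_0^t\bar h(X_s)\,ds\Big\|_2^2
=\Big\|u(X_t)-u(X_0)-\int_0^t(\sigma u')(X_s)\,dW_s\Big\|_2^2\le C(1+t).
\]
Divide by $t$ and let $t\to\infty$.

\emph{Case $I=(0,\infty)$.} By Cauchy--Schwarz, $v(t)^2\le v(0)v(2t)$. Iterating gives $v(t)\le v(0)^{1-2^{-k}}v(2^kt)^{2^{-k}}$. For bounded $h$ we have $v\le2\|\bar h\|_\infty^2\beta_X$, so letting $k\to\infty$ yields $v(t)\le v(0)e^{-\gamma t}$. This inequality extends to all $h\in\mathbb L^2(\pi)$ by density.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}

\begin{proof}
Suppose that $\int_K^{2K}f^2\le\frac14\int_K^{2K}\sigma^4$. The triangle inequality in $\mathbb L^2([K,2K],dx)$ and \eqref{eq:tails} then give, as $K\to\infty$,
\begin{equation}\label{eq:window}
\|f-\sigma^2\|_\pi^2\ge\frac14\Big(\inf_{[K,2K]}\pi\Big)\int_K^{2K}\sigma^4=
\begin{cases}K^{3-2d+o(1)}&\text{in case (E)},\\ K^{1-2d+o(1)}&\text{in case (P)}.\end{cases}
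\end{equation}
We choose $K$ so that this applies to every $f\in\cS_{N,L}$. Note that $L=N^{o(1)}$ and $\sqrt T\asymp N^{(2s_0+1)/4}$, so that $\delta_n=N^{(7-2s_0)/4+o(1)}$.

\emph{Case (E).} Take $K=N^{1/4}$. Then $\int_K^{2K}\sigma^4\asymp N^{5/4}$, whereas $\|f\|^2\le NL$. So \eqref{eq:window} applies for large $n$. Since $s_0\ge d+3$,
\[
B_N\ge N^{3/4-d/2+o(1)},\qquad \delta_n\le N^{1/4-d/2+o(1)}.
\]

\emph{Case (P).} Here $I=\R$. Take $K=N^{1/2+1/(8d)}$ and fix an integer $k>4d$. Applying \eqref{eq:rec} $k$ times gives
\[
\int_K^{2K}f^2\le K^{-2k}\|x^kf\|^2\le K^{-2k}\big(2(N+k)\big)^kNL\le CN^{1-k/(4d)}L\longrightarrow0.
\]
So \eqref{eq:window} applies for large $n$. Since $s_0=2d+3$,
\[
B_N\ge N^{1/4-d+1/(8d)+o(1)},\qquad \delta_n=N^{1/4-d+o(1)}.
\]
In both cases $\delta_n=o(B_N)$. Finally, $B_m\ge B_N$ for $m\le N$, because the models are nested.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:fixed} and~\ref{thm:adapt}}

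\begin{proof}
Fix $m\in\cM_n$ and let $f\in\cS_{m,L}$ attain $B_m$. Put $(\w f,p)=(\w\sigma_m^2,0)$ for Theorem~\ref{thm:fixed}, and $(\w f,p)=(\w\sigma_{\w m}^2,\pen(m))$ for Theorem~\ref{thm:adapt}. In both cases
\[
\gamma_n(\w f)\le\gamma_n(f)+p,\qquad \w f=\sum_{j<N}a_j\phi_j\quad\text{with}\quad\sum_{j<N}a_j^2\le NL.
\]

\emph{The empirical norm.} Let $\nu_n(h)=n^{-1}\sum_k\xi_kh(X_{k\Delta})$ and $\mu_n(h)=n^{-1}\sum_kR_kh(X_{k\Delta})$. Expanding the squares in $\gamma_n$ gives
\[
\|\w f-\sigma^2\|_n^2\le\|f-\sigma^2\|_n^2+p+2\nu_n(\w f-f)+2\mu_n(\w f-f).
\]
Martingale differences are orthogonal, so $\E\nu_n^2(\phi_j)\le C/n$ by Lemma~\ref{lm:reg}. By Cauchy--Schwarz,
\[
\E|\nu_n(\w f-f)|\le2\sqrt{NL}\Big(\sum_{j<N}\E\nu_n^2(\phi_j)\Big)^{1/2}\le CN\sqrt{L/n}\le C\delta_n.
\]
For $\varepsilon\in(0,1)$ we also have
\[
2\mu_n(\w f-f)\le\varepsilon\|\w f-\sigma^2\|_n^2+\varepsilon\|f-\sigma^2\|_n^2+\frac2{\varepsilon n}\sum_kR_k^2.
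\]
Since $\E\|f-\sigma^2\|_n^2=B_m$, we obtain
\begin{equation}\label{eq:slow}
\E\|\w f-\sigma^2\|_n^2\le\frac{1+\varepsilon}{1-\varepsilon}(B_m+p)+C_\varepsilon(\delta_n+\Delta^\alpha).
\end{equation}

\emph{The invariant norm.} With $\Lambda=\pi-\pi_n$,
\[
\|\w f-\sigma^2\|_\pi^2-\|\w f-\sigma^2\|_n^2
=\sum_{i,j<N}a_ia_j\Lambda(\phi_i\phi_j)-2\sum_{j<N}a_j\Lambda(\sigma^2\phi_j)+\Lambda(\sigma^4).
\]
The last term has mean zero. Under Assumption~\ref{ass:mix}, Lemma~\ref{lm:var} applies to each $\phi_i\phi_j$ and $\sigma^2\phi_j$. By Cauchy--Schwarz, the right-hand side has expectation at most
\[
NL\,(CN^2/T)^{1/2}+2\sqrt{NL}\,(CN/T)^{1/2}\le C\delta_n.
\]
So \eqref{eq:slow} also holds for $\|\cdot\|_\pi$.

\emph{Conclusion.} Under Assumption~\ref{ass:smooth}, the term $\Delta^\alpha$ in \eqref{eq:slow} becomes $\Delta$. It can then be dropped, because $n\Delta^3\to0$ gives $\Delta\le T^{-1/2}\le\delta_n$ for large $n$. In all cases, choose $\varepsilon$ with $(1+\varepsilon)/(1-\varepsilon)=1+\eta/2$. By Proposition~\ref{prop:bias}, there is $n_0$ such that $C_\varepsilon\delta_n\le\eta B_m/2$ for all $n\ge n_0$ and $m\in\cM_n$. This proves Theorem~\ref{thm:fixed}, and minimizing over $m$ proves Theorem~\ref{thm:adapt}.
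\end{proof}

\appendix
\section*{Appendix}

Nothing below is needed for Theorems~\ref{thm:fixed} and~\ref{thm:adapt}.

\section{Proof of Proposition~\ref{prop:sobolev}}

\begin{proof}
Let $J=\R$ in the Hermite case and $J=(1,\infty)$ in the Laguerre case, and let $\|\cdot\|_J$ be the norm of $\mathbb L^2(J,dx)$. For $f\in\cS_m$ we have $xf\in\cS_{m+1}$ and
\begin{equation}\label{eq:rec2}
\|xf\|_J\le2m\|f\|_J.
\end{equation}
In the Hermite case this follows from \eqref{eq:rec}. In the Laguerre case, the recurrence $2x\phi_j=-(j+1)\phi_{j+1}+(2j+1)\phi_j-j\phi_{j-1}$ gives $\|xf\|\le(2m-1)\|f\|$, and we apply this to $f(1+\cdot)\in\cS_m$.

By \eqref{eq:rec2}, the set $J\cap[-4m,4m]$ carries at least three quarters of $\|f\|_J^2$. On this set $\pi\ge cm^{-2d-3}$, so $\|f\|_J^2\le Cm^{2d+3}\|f\|_\pi^2$. Now let $f$ be the projection of $\sigma^2$ onto $\cS_m$ in $\mathbb L^2(\pi)$, so that $\|f\|_\pi\le\|\sigma^2\|_\pi$. With $K=m^{1+1/(2d)}$ and an integer $k>d(2d+3)$, iterating \eqref{eq:rec2} gives
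\[
\int_K^{2K}f^2\le K^{-2k}\|x^kf\|_J^2\le Cm^{2d+3-k/d}\longrightarrow0.
\]
By \eqref{eq:window}, $\|f-\sigma^2\|_\pi^2\ge K^{1-2d+o(1)}=m^{-2d+1/(2d)+o(1)}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let $a=3/2+1/1000$. Choose smooth functions $b$ and $\sigma_1,\sigma_2>0$ on $(0,\infty)$, with $\sigma_1\not\equiv\sigma_2$, such that
\[
b(x)=ax^3,\quad\sigma_i(x)=x^2\quad(x\le1);\qquad\qquad b(x)=-9x,\quad\sigma_i(x)=x\quad(x\ge2).
\]
The density $\pi_i$ is proportional to $x^{2a-4}$ on $(0,1]$ and to $x^{-20}$ on $[2,\infty)$, so it is integrable. The assumptions hold with $\alpha=D=\mathfrak c=1$ and $d=9$. Thus $N\asymp T^{2/25}\ge n^{1/25}$ for large $n$, and $N^{k_0}/n\le C\Delta$.

\emph{The bias.} Let $K=N^{1/8}$ and $g=\sigma_i^2\chi(\cdot/K)$, where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $g_j$ be the Laguerre coefficients of $g$. The Laguerre equation reads $-(x\phi_j')'+x\phi_j=(2j+1)\phi_j$, so integration by parts gives
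\[
\sum_j(2j+1)^2g_j^2=\|-(xg')'+xg\|^2\le CK^7.
\]
The function $f=\sum_{j<N}g_j\phi_j$ satisfies $\|f\|^2\le CK^5\le NL$ and $\|f-g\|_\infty^2\le2(\sum_{j\ge N}|g_j|)^2\le CK^7/N$. Also $\|g-\sigma_i^2\|_{\pi_i}^2\le CK^{-15}$. Hence $B_N\le CN^{-1/8}\le Cn^{-1/200}$.

\emph{The risk.} Let $A=\{\sup_{t\le T}X_t<1\}$. Until $X$ reaches $1$, the process $Y=1/X$ satisfies $dY_t=-(a-1)Y_t^{-1}dt-dW_t$, so $Y_t\ge Y_0-t-W_t$. For $T>1$, the event $A$ therefore contains $\{X_0\le1/(3T),\ \sup_{t\le T}W_t\le T\}$. It follows that $\mathbb P_i(A)\ge cT^{3-2a}\ge cn^{-1/500}$.

On $(0,1]$ the two models have the same coefficients and proportional initial densities. The two laws of $(X_t)_{t\le T}$, restricted to $A$, are thus proportional, with a ratio independent of $n$. Moreover, $\pi_1$ and $\pi_2$ are bounded below on $[1,2]$, so $\sum_i\|h-\sigma_i^2\|_{\pi_i}^2\ge c$ for every function $h$. Take $h=\widetilde f$ and integrate over $A$.
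\end{proof}

\section{The Gram matrix}

We close with the estimate that our proof avoids. Let $\Psi_m=(\pi(\phi_i\phi_j))_{i,j<m}$ and $\mathcal L(m)=\sup_I\sum_{j<m}\phi_j^2\le2m$. Proposition~3.2 of \cite{EM} states that $\mathcal L(m)\|\Psi_m^{-1}\|_{\mathrm{op}}$ is $O(m^{k_0})$ in case (E) with $d>8D$, and $O(m^{d_0})$ in case (P).

For the Hermite basis this follows from \eqref{eq:rec}. At least half of $\|f\|^2$ lies in $\{|x|\le2\sqrt m\}$ for each $f\in\cS_m$. Hence $\|\Psi_m^{-1}\|_{\mathrm{op}}\le2/\inf_{|x|\le2\sqrt m}\pi$, which is $m^{d+1+o(1)}$ in case (E) and $m^{d+o(1)}$ in case (P).

For the Laguerre basis the stated exponent is too small. Take $f(x)=x^{m-1}e^{-x}\in\cS_m$. By \eqref{eq:tails}, for large $m$,
\[
\frac{\|f\|_\pi^2}{\|f\|^2}\le\frac{1+C\int_0^\infty x^{-2d-1}f^2}{\|f\|^2}\le C\,\frac{\Gamma(2m-2d-2)}{\Gamma(2m-1)}\le Cm^{-2d-1}.
\]
Since $\mathcal L(m)=2m$, we get $\mathcal L(m)\|\Psi_m^{-1}\|_{\mathrm{op}}\ge cm^{2d+2}$, and $2d+2>k_0$. The proof in Section~\ref{sec:proofs} therefore also closes a gap in the original treatment of the half-line.

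\begin{thebibliography}{99}

\bibitem{AS} M. Abramowitz and I. A. Stegun (1964). \emph{Handbook of Mathematical Functions}. National Bureau of Standards.

\bibitem{AW} R. Askey and S. Wainger (1965). Mean convergence of expansions in Laguerre and Hermite series. \emph{Amer. J. Math.} 87, 695--708.

\bibitem{CCG} P. Cattiaux, D. Chafa\"i and A. Guillin (2012). Central limit theorems for additive functionals of ergodic Markov diffusions processes. \emph{ALEA} 9. arXiv:1104.2198.

\bibitem{CGZ} P. Cattiaux, A. Guillin and P.-A. Zitt (2013). Poincar\'e inequalities and hitting times. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49. arXiv:1012.5274.

\bibitem{CG} F. Comte and V. Genon-Catalot (2021). Drift estimation on non compact support for diffusion models. \emph{Stochastic Process. Appl.} 134, 174--207.

\bibitem{CGR} F. Comte, V. Genon-Catalot and Y. Rozenholc (2007). Penalized nonparametric mean square estimation of the coefficients of diffusion processes. \emph{Bernoulli} 13, 514--543.

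\bibitem{DDM} C. Denis, C. Dion-Blanc and M. Martinez (2021). A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation. \emph{Bernoulli} 27(4).

\bibitem{EM24} E.-M. Ella-Mintsa (2023). Nonparametric estimation of the diffusion coefficient from i.i.d.\ S.D.E.\ paths. arXiv:2307.03960.

\bibitem{EM} E.-M. Ella-Mintsa (2026). Nonparametric estimation of the diffusion coefficient of an ergodic diffusion process on non-compact supports under Osgood's conditions. arXiv:2607.10230.

\bibitem{GY} A. Gloter and N. Yoshida (2026). Risk comparison theorems and application to deep learning of diffusion coefficients. arXiv:2609.13898.

\bibitem{GR} E. Greenshtein and Y. Ritov (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli} 10, 971--988.

\bibitem{IM} K. It\^o and H. P. McKean (1974). \emph{Diffusion Processes and their Sample Paths}. Springer.

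\bibitem{RH} P. Rigollet and J.-C. H\"utter (2023). \emph{High-Dimensional Statistics}. arXiv:2310.19244.

\end{thebibliography}

\end{document}
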